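# On the Limits of Coefficient Update Schemes for the Transportation Problem with Market Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the integrality gap of the transportation problem with market choice (TPMC) can be removed by coefficient update schemes. When costs are nonnegative and no demand exceeds $D$, the linear relaxation has worst-case gap $D$. We show that the blossom inequalities reduce this to $\lceil D/2\rceil$. Our main result is that, for every fixed $K\ge2$, the worst-case gap is still exactly $\lceil D/2\rceil$ after adding *all* valid inequalities whose flow coefficients take at most $K$ distinct values, with arbitrary coefficients on the binary variables. This class contains the inequalities proposed for TPMC by Damcı-Kurt, Dey and Küçükyavuz, and everything obtained from them by repeated coefficient updates. For $D\ge3$, we also show that branch-and-cut with these inequalities and variable branching can need exponentially many nodes to improve the ratio by a fixed amount. Finally, we derive unbounded gaps for cardinality-constrained TPMC with demands at most three and for non-metric capacitated facility location.

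## 1 Introduction

We consider the transportation problem with market choice (TPMC), introduced by Damcı-Kurt, Dey and Küçükyavuz [5]. An instance is a bipartite graph $G(V_1\cup V_2,E)$. Each supplier $i\in V_1$ has a positive integer capacity $s_i$, and each market $j\in V_2$ has a positive integer demand $d_j$. A market is either served in full, at a cost of $w_{ij}$ per unit shipped on edge $(i,j)$, or rejected at a cost of $r_j$. We assume throughout that $w\ge0$ and $r\ge0$. With flow variables $x$ and rejection variables $z$, the problem is

$$
\begin{aligned}
\min\quad & wx+rz && &&\text{(1a)}\\
\text{s.t.}\quad & \sum_{i:(i,j)\in E}x_{ij}=d_j(1-z_j) && \forall j\in V_2 &&\text{(1b)}\\
& \sum_{j:(i,j)\in E}x_{ij}\le s_i && \forall i\in V_1 &&\text{(1c)}\\
& x\ge0,\quad z\in\{0,1\}^{V_2}. && &&\text{(1d)}
\end{aligned}
$$

Let $X$ be the feasible set, OPT the optimal value, and $P$ the linear relaxation, in which $0\le z\le1$. We write $s(U)$ and $d(U)$ for the total capacity and demand of a set $U$.

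TPMC is polynomially solvable when all demands are at most two, and strongly NP-hard when they equal three [5]. In the first case, $\operatorname{conv}(X)$ is obtained from $P$ by adding the blossom inequalities

$$
\sum_{i\in U_1,\,j\in U_2:(i,j)\in E}x_{ij}+\sum_{j\in U_2}\lfloor d_j/2\rfloor z_j\le\left\lfloor\frac{s(U_1)+d(U_2)}2\right\rfloor, \tag{2}
$$

where $U_1\subseteq V_1$, $U_2\subseteq V_2$ and $s(U_1)+d(U_2)$ is odd. For larger demands these inequalities remain valid, but the authors of [5] report that they were not facet-defining in their experiments. They propose variable upper bounds, a family of covering inequalities, and two coefficient update schemes [5, inequality (4) and Propositions 3–5]. The schemes can be applied to their own output, and many facets were found in this way. We ask how far this recursion, or any improvement of it, can strengthen the relaxation.

Both schemes alter only the coefficients of $z$ and the right-hand side. Call an inequality

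$$
ax+bz\ge b_0 \tag{3}
$$

*$K$-valued* if the numbers $a_{ij}$, $(i,j)\in E$, take at most $K$ distinct real values. There is no restriction on $b$ or $b_0$. Let $P_K$ be the set of points of $P$ that satisfy every $K$-valued inequality valid for $X$. All the inequalities just mentioned are 2-valued, and they stay 2-valued under any number of updates. Thus $P_2$ already accounts for every scheme that starts from them and preserves the flow coefficients, including exact lifting of the binary variables.

We show that, for demands at most $D$ and any fixed $K\ge2$, the relaxation $P_K$ has the same worst-case integrality gap as the blossom inequalities alone, namely $\lceil D/2\rceil$.

TPMC is closely tied to capacitated facility location (CFL). Aardal and Le Bodic [1] give approximation-preserving reductions in both directions. They obtain a constant-factor algorithm for metric TPMC and a logarithmic-factor algorithm in general. The description of $\operatorname{conv}(X)$ for demands at most two is extended to a cardinality constraint in [6]. To our knowledge, the integrality gap left by the inequalities of [5] has not been determined before.

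The closest lower bound we know is due to Kolliopoulos and Moysoglou [8]. They prove that flow cover, effective capacity and submodular inequalities leave an unbounded gap for metric CFL. As in their work, we compare a fixed fractional point with a point of the integer hull chosen separately for each inequality. Their argument uses the particular form of those inequalities. Ours applies to every valid inequality with boundedly many flow coefficient values, and it gives the exact gap for each $D$. Our costs, however, are not metric. Relaxations defined by all valid inequalities with small coefficients have also been studied for pure binary covering problems [4].

In Section 2 we state the exact gaps. In Section 3 we construct the instances and prove the lower bound. In Section 4 we apply the construction to branch-and-cut and to two related models. The upper bounds are proved in the Appendix.

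## 2 Integrality Gaps

For a relaxation $Q$ of $X$, let $\operatorname{val}(Q)$ be the minimum of (1a) over $Q$. The *gap* of $Q$ is $\mathrm{OPT}/\operatorname{val}(Q)$, with $0/0=1$. Let $P^{\rm bl}$ be the set of points of $P$ satisfying (2). Then $P_K\subseteq P^{\rm bl}\subseteq P$ for $K\ge2$.

**Proposition 1.** *If $d_j\le D$ for all $j\in V_2$, then the gap of $P$ is at most $D$, and the gap of $P^{\rm bl}$ is at most $\lceil D/2\rceil$.*

Both bounds are attained on a single edge.

**Example 1.** Let $D\ge2$. Take one supplier of capacity $D-1$ and one market of demand $D$, with $w=0$ and $r=1$. Then $\mathrm{OPT}=1$ and $\operatorname{val}(P)=1/D$. The only nontrivial blossom inequality is $x+\lfloor D/2\rfloor z\le D-1$, so $\operatorname{val}(P^{\rm bl})=1/\lceil D/2\rceil$.

In this example the variable upper bound $x\le(D-1)(1-z)$ closes the gap. In the worst case, even all $K$-valued inequalities together give no improvement.

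**Theorem 1.** *Fix integers $D\ge1$ and $K\ge2$. Over all instances with nonnegative costs and demands at most $D$, the supremum of the gap of $P_K$ is exactly $\lceil D/2\rceil$. The same holds if $G$ is required to be complete bipartite and all demands lie in $\{1,D\}$.*

The proof is given in Section 3.3. The instances must grow with $K$, as the next result shows.

**Proposition 2.** *If $0<\varepsilon<1$ and $K\ge2+\lceil\log_{1+\varepsilon}(d(V_2)/\varepsilon)\rceil$, then the gap of $P_K$ is at most $(1+\varepsilon)/(1-\varepsilon)$.*

## 3 Strength of Inequalities with Few Flow Coefficients

Our instances encode a network in which $D$ units must travel from a source to the rejected markets. Each of these markets lies behind many cuts, each crossed by only two unit-capacity links of zero cost. A cheap solution must therefore reject $\lceil D/2\rceil$ markets. To certify this, an inequality has to put very small prices on many links and much larger prices on others. We show that the prices must span many scales.

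### 3.1 A Family of Instances

Fix integers $D\ge3$ and $L\ge1$, and reals $R\ge1$ and $0<\eta\le1$. Set

$$
B=6D+1,\qquad \delta=\frac{\eta}{4D^2(L+1)},\qquad M=2\left\lceil\frac{2R}{\delta^3}\right\rceil,\qquad H=M^L.
$$

Note that $M$ and $H$ are even.

**The network.** The *nodes* are the words of length at most $H+2$ over an alphabet of $B$ letters. We write $|v|$ for the length of a word $v$ and $v[k]$ for its prefix of length $k$. The empty word $\sigma$ is the source. The words of length $H$ form the set $T$ of *terminals*.

Each *link* $e$ joins a word $v$, called its lower end, to a prefix of $v$, and has a length $\lambda_e$. There are three kinds.

1. For each $v$ with $|v|\ge2$, a *free link* of length $0$ joins $v$ to $v[|v|-2]$.
2. For each $v$ with $|v|=H+2$, a *short link* of length $1$ joins $v$ to $v[H+1]$.
3. For each $l\in\{1,\dots,L\}$ and each $v$ with $|v|\in\{M^l,2M^l,\dots,H\}$, a *bundle* of $B$ parallel *long links* of length $M^l$ joins $v$ to $v[|v|-M^l]$.

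The free links form two forests, one on the words of even length and one on the words of odd length. Only short links connect the two forests. Short and long links are called *priced*. Each link gives two opposite *arcs* of the same length.

**The TPMC instance.** Every node $v$ is a supplier, with capacity

$$
s_v=\deg(v)+D\cdot\mathbf 1[v\in T]-D\cdot\mathbf 1[v=\sigma],
$$

where $\deg(v)$ counts the links at $v$. These capacities are positive, since $\deg(\sigma)\ge B^2$. There are two kinds of markets.

- Each arc $\alpha$ from $u$ to $v$ is a market with $d_\alpha=1$ and $r_\alpha=D$. It is adjacent to suppliers $u$ and $v$, with $w_{u\alpha}=0$ and $w_{v\alpha}=D\lambda_\alpha/H$.
- Each terminal $t$ has a market, also denoted $t$, with $d_t=D$ and $r_t=1$. It is adjacent only to supplier $t$, at zero shipping cost.

The encoding of arcs is the classical transformation of a capacitated flow problem into a transportation problem [2]. The instance has $|V_1|+|V_2|=B^{O(H)}$.

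For an arc vector $f$ with entries in $[0,1]$ and for $y\in[0,1]^T$, define the point $\pi(f,y)=(x,z)$ by

$$
x_{v\alpha}=f_\alpha,\qquad x_{u\alpha}=1-f_\alpha,\qquad z_\alpha=0
$$

for each arc $\alpha$ from $u$ to $v$, and by $x_{tt}=D(1-y_t)$ and $z_t=y_t$ for $t\in T$. The map $\pi$ is affine, and every point of $P$ with $z_\alpha=0$ for all arcs has this form. The point $\pi(f,y)$ satisfies (1b). It satisfies (1c) if and only if

$$
\sum_{\alpha\text{ entering }v}f_\alpha-\sum_{\alpha\text{ leaving }v}f_\alpha\le Dy_v-D\cdot\mathbf 1[v=\sigma]\qquad\text{for every node }v, \tag{4}
$$

where $y_v=0$ for $v\notin T$.

**Proposition 3.** *A feasible solution that serves all arc markets and rejects fewer than $\lceil D/2\rceil$ terminal markets has shipping cost at least $D$. Consequently, $\mathrm{OPT}\ge\lceil D/2\rceil$.*

*Proof.* Let $\pi(f,y)$ be such a solution, and let $T'$ be the set of rejected terminals. Then $2|T'|\le D-1$. Summing (4) over all nodes shows that $T'\ne\emptyset$.

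For a terminal $t$ and a node $v$, let $m_t(v)$ be the length of their longest common prefix. Let $\varphi_t(v)$ be the largest integer that is at most $m_t(v)$ and has the parity of $|v|$. Thus $\varphi_t(\sigma)=0$ and $\varphi_t(t)=H$. If $u$ is a prefix of $v$ and $|v|-|u|$ is even, then

$$
\varphi_t(u)=\min\{\varphi_t(v),|u|\}. \tag{5}
$$

We examine the three kinds of links.

1. By (5), $\varphi_t$ differs at the ends of a free link only if the link joins $t[k]$ and $t[k+2]$ for some $k$. The two values are then $k$ and $k+2$. Hence, for each integer $h$, at most two free links cross the boundary of $\{v:\varphi_t(v)\ge h\}$.
2. The ends of a short link have the same value of $m_t$ and opposite parities. Their values of $\varphi_t$ differ by one.
3. By (5), the values of $\varphi_t$ at the ends of a long link $e$ differ by at most $\lambda_e$.

Let $\varphi=\max_{t\in T'}\varphi_t$, and let $W_h=\{v:\varphi(v)\ge h\}$ for $h=1,\dots,H$. Each $W_h$ contains $T'$ and does not contain $\sigma$. Summing (4) over the complement of $W_h$ shows that at least $D$ units of flow enter $W_h$. By item 1, free arcs carry at most $2|T'|\le D-1$ of these units. So priced arcs carry at least one unit into $W_h$.

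By items 2 and 3, $\varphi$ changes by at most $\lambda_\alpha$ along a priced arc $\alpha$. This arc therefore enters at most $\lambda_\alpha$ of the sets $W_h$. Summing over $h$ gives $\sum_\alpha\lambda_\alpha f_\alpha\ge H$, so the shipping cost is at least $D$.

Every other feasible solution has rejection cost at least $\lceil D/2\rceil$. ∎

### 3.2 A Fractional Solution

For $t\in T$, a *$t$-flow* is a nonnegative arc vector whose net inflow is $D$ at $t$, $-D$ at $\sigma$, and zero elsewhere. We write $\mathbb E_t$ for the average over all terminals.

Let $g^t$ be the $t$-flow on the path of free links $\sigma,t[2],t[4],\dots,t$, and let $g=\mathbb E_t\,g^t$. Each $g^t$ violates the unit bounds on the arcs, but the entries of $g$ are at most $D/B^2\le1/3$.

Give each priced link a weight

$$
\omega_e=\begin{cases}H\,B^{-(H+2)}&\text{if $e$ is short},\\ B^{-(|v|+1)}&\text{if $e$ is long with lower end $v$}.\end{cases}
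$$

The short links contribute $H$ to $\sum_e\lambda_e\omega_e$, and so do the long links of each of the $L$ lengths. Hence

$$
\sum_{e\text{ priced}}\lambda_e\omega_e=(L+1)H. \tag{6}
$$

We regard a vector $\rho$ indexed by links as the circulation that puts $\rho_e$ on both arcs of $e$. Let $\bar\rho_e=1/3$ on free links and $\bar\rho_e=2D\delta\omega_e$ on priced links. All these entries are at most $1/3$. With $\bar y_t=1/|T|$ for all $t$, define

$$
(\bar x,\bar z)=\pi(g+\bar\rho,\bar y).
$$

This point satisfies (4) with equality, so it lies in $P$. Since $g$ vanishes on priced links, (6) gives

$$
r\bar z=\sum_{j\in V_2}\bar z_j=1,\qquad w\bar x=\frac DH\cdot2\cdot2D\delta(L+1)H=\eta. \tag{7}
$$

Let $X^1\subseteq X$ be the set of solutions that reject exactly one terminal market and no other market. Given an inequality (3) and a link $e$ with arcs $\alpha$ from $u$ to $v$ and $\alpha'$ from $v$ to $u$, put

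$$
\gamma_e=a_{v\alpha}-a_{u\alpha}+a_{u\alpha'}-a_{v\alpha'},\qquad \gamma_e^+=\max\{\gamma_e,0\}. \tag{8}
$$

Thus $\gamma_e$ is the change in $ax$ per unit of circulation added on $e$.

The *load* of a flow on a link is the sum of its values on the two arcs. A *routing* is a family $(f^t)_{t\in T}$ in which each $f^t$ is a $t$-flow with load at most $1/3$ on every link.

**Proposition 4.** *Suppose that (3) is valid for $X^1$ and violated by $(\bar x,\bar z)$. Let $(f^t)$ be a routing, and let $p_e$ be the average over $t$ of the load of $f^t$ on $e$. Then*

$$
\sum_{e\text{ priced}}\gamma_e^+p_e>2D\delta\sum_{e\text{ priced}}\gamma_e^+\omega_e.
$$

*Proof.* Set $\rho_e=p_e$ if $e$ is priced and $\gamma_e>0$. Otherwise set $\rho_e=\max\{p_e,\bar\rho_e\}$. Then $p_e\le\rho_e\le1/3$ for all $e$, and $\rho_e=\bar\rho_e$ on free links.

Let $\bar f=\mathbb E_t f^t$, and define

$$
\hat f^t=f^t-\bar f+g+\rho.
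$$

This vector is nonnegative, because $\bar f_\alpha\le p_e\le\rho_e$ for each arc $\alpha$ of $e$. Its entries are at most one, because those of $f^t$, $g$ and $\rho$ are at most $1/3$. Since $\bar f$ and $g$ have the same net inflow at every node, $\hat f^t$ is a $t$-flow.

By (4), $\pi(\hat f^t,\mathbf 1_t)\in X^1$, where $\mathbf 1_t$ is the unit vector of $t$. The average of these points is $\pi(g+\rho,\bar y)$, which therefore satisfies (3). Comparing it with $(\bar x,\bar z)$ gives

$$
\sum_e\gamma_e(\bar\rho_e-\rho_e)<0.
$$

Free links contribute zero to this sum. Priced links with $\gamma_e\le0$ contribute nonnegative terms. Dropping both kinds of terms proves the claim. ∎

### 3.3 Inequalities That Separate the Fractional Solution

We now build a routing adapted to a given inequality. For a nonempty set $F$ of priced links, let $\operatorname{med}(F)$ be the least $\theta$ such that at least half of the links of $F$ have $\gamma_e^+\le\theta$. This median is one of the values $\gamma_e^+$, $e\in F$, and it is at most twice their average.

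For a word $v$ with $1\le|v|\le H$, let $F_v$ be the set of short links whose lower end has prefix $v$. For $t\in T$, put

$$
\mu_t=\max_{1\le h\le H}\operatorname{med}(F_{t[h]}).
$$

For $l=0,\dots,L$, a *block of level $l$* is an interval $[(k-1)M^l,kM^l]$ with $k\in\{1,\dots,H/M^l\}$. For each terminal $t$, we assign a value $c_t(I)$ to each block $I$.

- If $I$ has level $0$, then $c_t(I)=\mu_t$.
- If $I=[h,h']$ has positive level, then $c_t(I)$ is the median of the bundle joining $t[h]$ and $t[h']$.

Let $S_t$ be the sum of $c_t(I)$ over all blocks of all levels. Let $C_t$ be the least total value of a *tiling*, that is, a set of blocks with disjoint interiors that covers $[0,H]$.

**Proposition 5.** *For any inequality (3), the following hold.*

1. *$\mathbb E_tS_t\le2\sum_{e\text{ priced}}\gamma_e^+\omega_e$.*
2. *There is a routing whose average loads satisfy $\sum_{e\text{ priced}}\gamma_e^+p_e\le D\,\mathbb E_tC_t$.*

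*Proof.*

1. For level $0$ we use the standard argument for the dyadic maximal inequality. Fix $\theta\ge0$. Among the words $v$ with $1\le|v|\le H$ and $\operatorname{med}(F_v)>\theta$, let $Z$ be the set of those that are minimal in the prefix order. The fraction of terminals with $\mu_t>\theta$ is $\sum_{v\in Z}B^{-|v|}$.

   The sets $F_v$, $v\in Z$, are disjoint, and together they contain this same fraction of all short links. In each of them, more than half of the links have $\gamma_e^+>\theta$. So the fraction of terminals with $\mu_t>\theta$ is at most twice the fraction of short links with $\gamma_e^+>\theta$. Integrating over $\theta$ and multiplying by $H$ gives
   $$
   H\,\mathbb E_t\mu_t\le2\sum_{e\text{ short}}\gamma_e^+\omega_e.
   $$

   Now let $I=[h,h']$ have level $l\ge1$. Bounding each median by twice the average over its bundle gives $\mathbb E_tc_t(I)\le2\sum_e\gamma_e^+\omega_e$, where the sum is over the long links of length $M^l$ whose lower end is a word of length $h'$. Each long link occurs for exactly one block. Adding these bounds proves part 1.

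2. Fix $t$ and a tiling of value $C_t$. For each block $[h,h']$ of the tiling, we send $D$ units from $t[h]$ to $t[h']$. The sum of these flows is a $t$-flow $f^t$. There are two cases.

   (a) *The block has positive level.* Divide the flow equally among the links of its bundle whose value $\gamma_e^+$ is at most the median. Each has load at most $2D/B<1/3$. Distinct blocks use distinct bundles.

   (b) *The block is $[h-1,h]$.* Choose uniformly at random a link of $F_{t[h]}$ with $\gamma_e^+\le\mu_t$. At least half of the links of $F_{t[h]}$ qualify. Let $v$ be the lower end of the chosen link.

   Start at $t[h-1]=v[h-1]$ and follow free links through $v[h+1],v[h+3],\dots$ to an end of the chosen link. Cross that link. Then follow free links through the prefixes of $v$ of the other parity, back to $v[h]=t[h]$. We send $D$ times the expected incidence vector of this path.

   It remains to bound the loads from case (b). Every link on the path has as its lower end a prefix of $v$ of length greater than $h$. A given word of length $k>h$ is a prefix of $v$ with probability at most $2B^{h-k}$. Hence a free or short link whose lower end has length $k$ receives a total load of at most
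   $$
   \sum_{h<k}2DB^{h-k}\le\frac{2D}{B-1}=\frac13.
   $$

   So $(f^t)$ is a routing. Each path used for a block $I$ contains exactly one priced link, and that link has $\gamma_e^+\le c_t(I)$. The $\gamma^+$-weighted load of $f^t$ on priced links is therefore at most $DC_t$. Averaging over $t$ proves part 2. ∎

**Theorem 2.** *In the instance of Section 3.1, suppose that (3) is valid for $X^1$ and violated by $(\bar x,\bar z)$. Then there are links $e_0,\dots,e_L$ such that*

$$
\gamma_{e_0}>0\qquad\text{and}\qquad\gamma_{e_l}>R\,\gamma_{e_{l-1}}\quad\text{for }l=1,\dots,L.
$$

*Proof.* Propositions 4 and 5 give $\mathbb E_tC_t>\delta\,\mathbb E_tS_t$. Fix a terminal $t$ with $C_t>\delta S_t$. The blocks of level $0$ form a tiling, so $C_t\le\mu_tH\le S_t$. It follows that

$$
\mu_t>0,\qquad C_t>\delta\mu_tH,\qquad S_t<\mu_tH/\delta. \tag{9}
$$

Fix a level $l\in\{0,\dots,L\}$. Call a block $I$ of this level *heavy* if $c_t(I)\ge(\delta/2)\mu_tM^l$, and let $q$ be the fraction of blocks of this level that are heavy. Form a tiling by keeping the other blocks of level $l$ and splitting each heavy block into blocks of level $0$. This gives

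$$
C_t\le(\delta/2)\mu_tH+q\mu_tH,
$$

so $q>\delta/2$ by (9).

Let $\theta_l$ be the least value of a heavy block of level $l$. There are $qH/M^l$ such blocks, so $\theta_l\le S_tM^l/(qH)$. Using (9) again, we obtain

$$
\frac\delta2\,\mu_tM^l\le\theta_l<\frac2{\delta^2}\,\mu_tM^l.
$$

Thus $\theta_l/\theta_{l-1}>M\delta^3/4\ge R$ for $l\ge1$. Each $\theta_l$ is a positive median, so it equals $\gamma_{e_l}$ for some priced link $e_l$. ∎

*Proof of Theorem 1.* The upper bound follows from Proposition 1. For $D\le2$ the lower bound is trivial, so let $D\ge3$. Take $L=K^4$ and $R=1$.

For a $K$-valued inequality, the numbers (8) take at most $K^4$ distinct values. By Theorem 2, a valid inequality violated by $(\bar x,\bar z)$ has at least $K^4+1$. Hence $(\bar x,\bar z)\in P_K$. By Proposition 3 and (7), the gap of $P_K$ is at least $\lceil D/2\rceil/(1+\eta)$, and $\eta$ can be arbitrarily small.

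To make $G$ complete bipartite, add the missing edges with shipping cost $D$ and extend $\bar x$ by zeros. Some optimal solution has integral flows, and it costs at least $D$ if it uses a new edge. So the lower bound on OPT persists. A valid $K$-valued inequality for the new instance restricts to one for the old instance, so the extended point still lies in $P_K$. ∎

The sums (8) do not change when multiples of (1b) or (1c) are added to an inequality. Thus, already for $D=3$, linear descriptions of $\operatorname{conv}(X)$ need arbitrarily many distinct flow coefficients, even allowing such changes of representation. For $D=2$, two values suffice.

The instances used for Theorem 1 have size doubly exponential in a polynomial in $K$. Smaller instances suffice against integer flow coefficients of bounded magnitude.

**Proposition 6.** *Let $D\ge3$ and $\Delta\ge1$ be integers, and let $0<\eta\le1$. There is an instance with demands in $\{1,D\}$ and*

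$$
\log(|V_1|+|V_2|)=O(\Delta D^6\eta^{-3}\log D)
$$

*whose gap is at least $\lceil D/2\rceil/(1+\eta)$ after adding to $P$ all valid inequalities (3) with $a\in\{-\Delta,\dots,\Delta\}^E$.*

*Proof.* Take $L=1$ and $R=4\Delta$, so that $H=O(\Delta D^6\eta^{-3})$. The numbers $\gamma_e$ are integers not exceeding $4\Delta$. For a violated inequality, Theorem 2 would give $\gamma_{e_0}\ge1$ and $\gamma_{e_1}>4\Delta$, which is impossible. Now apply Proposition 3 and (7). ∎

The case $\Delta=1$ covers the inequalities proposed for TPMC in [5] and all their updates.

## 4 Branch-and-Cut and Related Models

In this section we use the instance with $L=K^4$ and $R=1$. As in the proof of Theorem 1, $(\bar x,\bar z)$ satisfies every $K$-valued inequality valid for $X^1$. Equivalently,

$$
\min_{(x,z)\in X^1}(ax+bz)\le a\bar x+b\bar z\qquad\text{whenever $a$ takes at most $K$ values.} \tag{10}
$$

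The computations in [5] add cuts throughout a branch-and-cut tree. To model this, define a *$K$-valued tree* as a binary tree that branches on single variables $z_j$. The relaxation at a tree node consists of $P$, the variable fixings at that node, and any $K$-valued inequalities valid for the points of $X$ that obey those fixings. The tree *proves* a lower bound if every leaf relaxation is empty or has at least that value.

**Proposition 7.** *Fix $D\ge3$, $K\ge2$ and $0<\eta\le1$. There is $\kappa>0$ with the following property. For every $m\ge1$, there is an instance with $O(m)$ edges, demands in $\{1,D\}$ and $\mathrm{OPT}\ge m\lceil D/2\rceil$, for which every $K$-valued tree proving the bound $m(1+2\eta)$ has at least $2^{\kappa m}$ leaves.*

*Proof.* We take $m$ disjoint copies of the instance, a standard device for such bounds (see, for example, [3]). Routings exist by Proposition 5, so for each $t\in T$ we can fix a point of $X^1$ that rejects $t$. Let $\Gamma\ge1$ be the largest cost of these points. Choose one of them uniformly and independently in each copy. The resulting solution obeys the fixings of exactly one leaf.

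Consider a leaf reached with positive probability. Every arc-market variable fixed at this leaf is fixed to zero. Let $q$ be the number of copies in which a terminal variable is fixed. Take a sampled solution that reaches the leaf, and replace it by $(\bar x,\bar z)$ in each of the other $m-q$ copies. The new point lies in $P$ and obeys the fixings.

This point also satisfies every cut at the leaf. Indeed, given a cut, (10) lets us replace each fractional copy by a point of $X^1$ without increasing the left-hand side. The result is a feasible solution that obeys the fixings, so it satisfies the cut.

Therefore $m(1+2\eta)\le m(1+\eta)+q\Gamma$, which gives $q\ge\eta m/\Gamma$. Each of the $q$ copies obeys its fixings with probability at most $1-1/|T|$. So the leaf is reached with probability at most $(1-1/|T|)^{\eta m/\Gamma}$. The leaf probabilities sum to one, and the claim follows. ∎

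Next, consider TPMC with a cardinality constraint $\sum_jz_j\le k$. For demands at most two, adding this constraint to $\operatorname{conv}(X)$ gives the new convex hull [6, Theorem 1]. Hence 2-valued inequalities give gap one in that case.

**Proposition 8.** *For every fixed $K$, cardinality-constrained TPMC has unbounded gap after adding all of its valid $K$-valued inequalities. This holds even for $k=1$ and demands in $\{1,3\}$.*

*Proof.* Take $D=3$ and $k=1$, and change $r_t$ to zero for all terminals. A feasible solution either rejects an arc market, at cost $3$, or has shipping cost at least $3$ by Proposition 3. The feasible set contains $X^1$, so $(\bar x,\bar z)$ satisfies all of its valid $K$-valued inequalities. By (7), this point also satisfies the cardinality constraint, and it now costs $\eta$. The gap is at least $3/\eta$. ∎

Finally, consider the standard formulation of CFL, with continuous shipment variables and binary opening variables. Here an inequality is $K$-valued if its shipment coefficients take at most $K$ values.

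**Proposition 9.** *For every fixed $K$, CFL with nonnegative, not necessarily metric, costs has unbounded gap after adding all of its valid $K$-valued inequalities.*

*Proof.* We use the dummy facilities of Aardal and Le Bodic [1]. Suppliers become facilities with zero opening cost, and markets become customers. Each customer $j$ also gets a private facility with capacity $d_j$, opening cost $r_j$ and zero shipping cost. An open private facility may be assumed to serve its customer in full, so the optimal value is OPT.

Map $(x,z)$ to the point that keeps the flows $x$, opens all original suppliers, opens the private facility of $j$ to the extent $z_j$, and ships $d_jz_j$ from it. This affine map preserves cost. It sends $X$ to feasible CFL solutions and $P$ into the linear relaxation of CFL.

Substituting the map into a valid $K$-valued inequality for CFL gives a valid $K$-valued inequality for $X$, because the new shipments affect only the coefficients of $z$. So the image of $(\bar x,\bar z)$ satisfies all these inequalities. The gap is at least $\lceil D/2\rceil/(1+\eta)$, and $D$ is arbitrary. ∎

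These results concern cuts in the original variables. They do not limit extended formulations, or cuts whose number of distinct flow coefficients grows quickly enough with the instance. For fixed $D\ge3$, Theorem 1 shows that this number must be unbounded to improve on $\lceil D/2\rceil$, and Proposition 2 shows that $O(\log|V_2|)$ values suffice. We leave the exact growth rate open.

## A Proofs of Section 2

We use the description of the $b$-matching polytope ([7]; see also [9, Chapters 31 and 36]). Consider a graph, with loops allowed, whose vertices have nonnegative integer capacities $\beta_v$. A loop counts twice toward the degree of its vertex. A nonnegative edge vector is a convex combination of nonnegative integer edge vectors with degrees at most $\beta$ if and only if both of the following hold:

- its own degrees are at most $\beta$;
- for each vertex set $U$ with $\beta(U)$ odd, its total on the edges and loops inside $U$ is at most $\lfloor\beta(U)/2\rfloor$.

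*Proof of Proposition 1.* Let $(x,z)\in P^{\rm bl}$. Give the vertices of $G$ the capacities $s$ and $d$, and add at each market $j$ a loop with value $y_j=\lfloor d_j/2\rfloor z_j$. The degree conditions follow from (1b) and (1c). The odd-set conditions are exactly (2). Hence $(x,y)$ is the expectation of a random nonnegative integer vector $(x',y')$ that satisfies the degree bounds.

Define

$$
n_j=d_j-\sum_{i:(i,j)\in E}x'_{ij}-y'_j.
$$

This is an integer, and the degree bound at $j$ gives $n_j\ge y'_j\ge0$. If $n_j=0$, then $y'_j=0$ and $x'$ serves market $j$ in full. Moreover,

$$
\mathbb E\,n_j=d_jz_j-\lfloor d_j/2\rfloor z_j=\lceil d_j/2\rceil z_j.
$$

Reject each market with $n_j\ge1$ and delete its shipments. The result is feasible. Since $w\ge0$ and $r\ge0$, its expected cost is at most

$$
wx+\sum_{j\in V_2}\lceil d_j/2\rceil r_jz_j\le\lceil D/2\rceil(wx+rz).
$$

For $(x,z)\in P$, use the same argument with $y=y'=0$. The decomposition of $x$ now exists because $G$ is bipartite. In this case $\mathbb E\,n_j=d_jz_j$, which gives the factor $D$. ∎

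*Proof of Proposition 2.* We may assume that $\mathrm{OPT}>0$. Let $a_{ij}$ be $w_{ij}$ rounded down to the set

$$
\{0\}\cup\left\{\mathrm{OPT}\cdot(1+\varepsilon)^{-k}:k=0,\dots,\lceil\log_{1+\varepsilon}(d(V_2)/\varepsilon)\rceil\right\}.
$$

Then $a\le w$, and $a$ takes at most $K$ values. If $w_{ij}\le\mathrm{OPT}$, then $w_{ij}\le(1+\varepsilon)a_{ij}+\varepsilon\,\mathrm{OPT}/d(V_2)$.

Consider an integral point $(x,z)\in X$. If it uses an edge with $w_{ij}>\mathrm{OPT}$, then $ax\ge\mathrm{OPT}$. Otherwise, since it ships at most $d(V_2)$ units,

$$
\mathrm{OPT}\le wx+rz\le(1+\varepsilon)(ax+rz)+\varepsilon\,\mathrm{OPT}.
$$

In both cases,

$$
ax+rz\ge\frac{1-\varepsilon}{1+\varepsilon}\,\mathrm{OPT}.
$$

For fixed binary $z$, the feasible flows form an integral polytope. So this $K$-valued inequality is valid for all of $X$, and it holds on $P_K$. Since $a\le w$, its right-hand side is a lower bound on $\operatorname{val}(P_K)$. ∎
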